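# GROUP FAIRNESS UNDER DISTRIBUTION SHIFTS: SHORT PROOFS OF THE ROBUSTNESS BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that is optimal and fair on one distribution can lose both properties on another. The paper *Group Fairness Under Distribution Shifts: Analysis and Robust Post-Processing* bounds these losses by covariate and concept shift. We give a simpler proof of its excess risk theorem, under the same hypotheses and with a smaller shift term, together with the accompanying bounds for fairness violation and attribute-aware classifiers. Two observations remove most of the work. First, the change in a group-conditional rate is a rescaled change in risk, so one short lemma controls both. Second, approximate fairness reduces to exact fairness by interpolation, so one inequality covers both the attribute-blind and attribute-aware settings. The two accompanying bounds fail on some metric spaces as originally stated. We give counterexamples and prove corrected versions.

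## 1 INTRODUCTION

Group fairness criteria ask a classifier to produce similar output statistics on different demographic groups (Calders et al., 2009; Hardt et al., 2016). These statistics depend on the population, so a guarantee obtained during training may be lost at deployment (Ding et al., 2021).

Anonymous (n.d.), henceforth *the source paper*, quantifies this loss for randomized classifiers. We take its main theorem to be the excess risk bound (Theorem 3.2). It comes with a fairness violation bound (Theorem 3.1) and an attribute-aware refinement (Corollary 3.3), and we treat all three under the same numbering. We do not treat the post-processing algorithm.

The original proofs estimate fairness and risk separately, the former by expanding a difference of ratios. They then restore approximate fairness by three different constructions, one of which places a square in the ROC plane in six cases, three up to symmetry.

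**Our Contributions.** All proofs are self-contained and appear in Appendices B and C.

- In Section 3.1, we obtain the fairness bound from a risk bound by choosing a suitable loss, with no expansion of ratios. The leading constant improves from 4 to 2. The original Lipschitz parameter $(L+1)L'$ is incorrect in general, and we replace it by $L+L'$. We also recover the original form for unconstrained classifiers and on spaces of diameter at most 2.
- In Section 3.2, we prove the excess risk theorem at full strength, in a form that accepts any exactly fair classifier as an *anchor*. A constant anchor gives the original theorem. An attribute-aware anchor gives the corollary, with $2K\varepsilon$ improved to $K\varepsilon$ for statistical parity and to $\varepsilon$ for equalized odds. The anchors do not depend on the tolerance, so no square has to be placed.

## 2 PRELIMINARIES

Let $p$ and $q$ be the source and test distributions of $(X,Y,A,Z)$. The input $X$ lies in a metric space $(\mathcal X,d)$, and the label $Y$ lies in $\mathcal Y=\{0,\dots,K-1\}$. The group $A$ and the auxiliary variable $Z$ take finitely many values. Every event $\{A=a,Z=z\}$ has positive probability under both distributions. Conditional laws given $X=x$ are fixed versions defined on all of $\mathcal X$, and all functions are measurable.

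A randomized classifier is a map $h$ from $\mathcal X$ to the probability vectors on $\mathcal Y$. Given $X$, its prediction $\widehat Y$ is drawn from $h(X)$, independently of the other variables. For a loss $\ell:\mathcal Y^2\to[0,\infty)$, its risk is $R_p(h)=\mathbb E_p\,\ell(Y,\widehat Y)$. We call $h$ *$L$-Lipschitz* if every coordinate $h_k$ is. The value $L=\infty$ imposes no constraint.

### 2.1 Group Fairness Definitions

A criterion is given by a set $\mathcal C$ of pairs $(k,z)$. We call $\mathbb E_p[h_k(X)\mid A=a,Z=z]$ a *rate*. The fairness violation is the largest gap between corresponding rates:

$$V_p(h)=\max_{(k,z)\in\mathcal C,\ a,a'}\big|\mathbb E_p[h_k(X)\mid A=a,Z=z]-\mathbb E_p[h_k(X)\mid A=a',Z=z]\big|.$$

- **Statistical Parity (SP).** $Z$ is constant, and $\mathcal C$ contains all pairs.
- **Equal Opportunity (EOpp).** $K=2$, $Z=Y$, and $\mathcal C=\{(1,1)\}$.
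- **Equalized Odds (EO).** $Z=Y$, and $\mathcal C$ contains all pairs.

### 2.2 Distribution Shifts

Covariate shift is measured by the Dudley metric, which is nondecreasing in $M$:

$$D_{1,M}(p_X,q_X)=\sup\big\{|\mathbb E_pf(X)-\mathbb E_qf(X)| \;:\; f:\mathcal X\to[0,1],\ \mathrm{Lip}(f)\le M\big\}.$$

Concept shift is measured in total variation. For probability vectors $u,u'$,

$$D_{\rm TV}(u,u')=\tfrac12\|u-u'\|_1=\max_{0\le f_i\le1}\Big|\sum_i(u_i-u_i')f_i\Big|.$$

## 3 ROBUSTNESS OF RANDOMIZED FAIR CLASSIFIERS

### 3.1 Fairness Violation

Write $C_{a,z}=\mathbb E_p|p_{A,Z|X}(a,z)-q_{A,Z|X}(a,z)|$ for the concept shift at $(a,z)$.

**Theorem 3.1.** *Every $L$-Lipschitz classifier $h$ satisfies*

$$|V_q(h)-V_p(h)|\le2\max_{a,z}D_{1,L}(p_{X|a,z},q_{X|a,z}).\tag{1}$$

*If $x\mapsto q_{A,Z|x}(a,z)$ is $L'$-Lipschitz for all $a,z$, then*

$$|V_q(h)-V_p(h)|\le2\max_{a,z}\frac{D_{1,L+L'}(p_X,q_X)+C_{a,z}}{p_{A,Z}(a,z)}.\tag{2}$$

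*If in addition $L=\infty$, or $\operatorname{diam}\mathcal X\le2$, or $L'\ge1/2$, then also*

$$|V_q(h)-V_p(h)|\le4\max_{a,z}\frac{D_{1,(L+1)L'}(p_X,q_X)+C_{a,z}}{p_{A,Z}(a,z)}.\tag{3}$$

The source paper asserts the bounds (1) and (3) for $V_q(h)-V_p(h)$, without the additional condition for (3). Its Eq. (6) uses $LL'$ as the Lipschitz constant of a product of two $[0,1]$-valued functions, whereas the product rule gives $L+L'$. Without some additional condition, (3) is false, even if 4 is replaced by any other constant.

**Example 1.** Consider SP with $K=2$, $\mathcal X=\{0,1,n+1\}\subset\mathbb R$, and $A=\mathbb 1[X=n+1]$. Listing values in this order, let

$$p_X=(\tfrac14,\tfrac14,\tfrac12),\qquad q_X=(\tfrac18,\tfrac38,\tfrac12),\qquad h_1=(0,1,\tfrac12).$$

Then $V_q(h)-V_p(h)=1/4$, while the right side of (3), with $L=1$ and $L'=1/n$, is at most $2/n$.

### 3.2 Excess Risk

Fix $L\in[0,\infty]$ and $\alpha\in[0,1]$. Let $\bar h_p$ minimize $R_p$ among $L$-Lipschitz classifiers with $V_p\le\alpha$, and define $\bar h_q$ likewise. An *anchor* is an $L$-Lipschitz classifier $h^\circ$ with $V_p(h^\circ)=0$. Every constant classifier is an anchor.

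**Theorem 3.2.** *Suppose that $x\mapsto q_{Y|x}(y)$ is $L'$-Lipschitz for all $y$, and that $V_p(\bar h_q)\le\alpha+\varepsilon$ with $\varepsilon\ge0$. Taking $0/0=0$, put*

$$\delta=D_{1,(L+L')K/2}(p_X,q_X)+\mathbb E_pD_{\rm TV}(p_{Y|X},q_{Y|X}),\qquad\lambda=\frac{\varepsilon}{\alpha+\varepsilon}.$$

*Then, for every anchor $h^\circ$,*

$$R_q(\bar h_p)-R_q(\bar h_q)\le2\|\ell\|_\infty\delta+\lambda\big(R_p(h^\circ)-R_p(\bar h_q)\big).\tag{4}$$

*In particular,*

$$R_q(\bar h_p)-R_q(\bar h_q)\le\|\ell\|_\infty\Big(2\delta+\frac{\varepsilon}{\alpha+\varepsilon}\Big).\tag{5}$$

The source paper's theorem is (5) with the larger parameter $(L+L')K$ in the Dudley metric, so it follows at once. Any applicable bound in Theorem 3.1 is a valid choice of $\varepsilon$. For binary 0-1 loss, using a fair coin as the anchor reduces the last term to $\varepsilon/(2(\alpha+\varepsilon))$. This is exactly the excess risk in the source paper's Example 1, where $\delta=0$.

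Inequality (4) also explains why attribute awareness removes the dependence on $\alpha$. Knowing the group lets us build an anchor whose extra risk is proportional to $\alpha+\varepsilon$, which cancels the denominator of $\lambda$.

Call the setting *attribute-aware* if $A$ is a component of $X$ and the Lipschitz constraint acts only within groups, in the sense that $L\,d(x,x')\ge1$ for inputs in different groups. The second condition is automatic when $L=\infty$.

**Corollary 3.3.** *In the attribute-aware setting, under the hypotheses of Theorem 3.2,*

$$R_q(\bar h_p)-R_q(\bar h_q)\le\|\ell\|_\infty(2\delta+c\,\varepsilon),$$

*where $c=K$ for SP and EOpp, and $c=1$ for EO with $K=2$.*

The source paper has $c=2K$, and it requires $\varepsilon$ to come from Theorem 3.1. It does not state the condition on distances between groups, but its proof uses it when modifying each group separately. The following variant of its example shows that the condition cannot be dropped.

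**Example 2.** Consider SP with 0-1 loss, $L=1$, $\alpha=0$, and $0<\varepsilon<1/11$. Let $X=(U,A)\in\{0,1\}^2$ and $Y=U$, with distance $|u-u'|+\varepsilon^2|a-a'|$. Let $q_X$ be uniform. Under $p$, let $A$ be uniform and $p(U=1\mid A=a)=(1+(-1)^a\varepsilon)/2$. The right side of (1) equals $\varepsilon$. The excess risk is at least $(1-\varepsilon)/2$, whereas the source paper's corollary would bound it by $5\varepsilon$.

## REFERENCES

Sushant Agarwal, Amit Deshpande, Rajmohan Rajaraman, and Ravi Sundaram. Optimal Fair Learning Robust to Adversarial Distribution Shift. In *ICML*, 2025.

Anonymous. Group Fairness Under Distribution Shifts: Analysis and Robust Post-Processing. Manuscript under double-blind review, n.d.

Shai Ben-David, John Blitzer, Koby Crammer, Alex Kulesza, Fernando Pereira, and Jennifer Wortman Vaughan. A Theory of Learning from Different Domains. *Machine Learning*, 79, 2010.

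Avrim Blum, Princewill Okoroafor, Aadirupa Saha, and Kevin Stangl. On the Vulnerability of Fairness Constrained Learning to Malicious Noise. In *AISTATS*, 2024. arXiv:2307.11892.

Toon Calders, Faisal Kamiran, and Mykola Pechenizkiy. Building Classifiers with Independency Constraints. In *ICDM Workshops*, 2009.

Yatong Chen, Reilly Raab, Jialu Wang, and Yang Liu. Fairness Transferability Subject to Bounded Distribution Shift. In *NeurIPS*, 2022. arXiv:2206.00129.

Frances Ding, Moritz Hardt, John Miller, and Ludwig Schmidt. Retiring Adult: New Datasets for Fair Machine Learning. In *NeurIPS*, 2021.

Werner Dinkelbach. On Nonlinear Fractional Programming. *Management Science*, 13(7), 1967.

Moritz Hardt, Eric Price, and Nathan Srebro. Equality of Opportunity in Supervised Learning. In *NeurIPS*, 2016. arXiv:1610.02413.

Xiaotian Hou and Linjun Zhang. Finite-Sample and Distribution-Free Fair Classification: Optimal Trade-off Between Excess Risk and Fairness, and the Cost of Group-Blindness, 2024. arXiv:2410.16477.

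Serena Wang, Wenshuo Guo, Harikrishna Narasimhan, Andrew Cotter, Maya Gupta, and Michael I. Jordan. Robust Optimization for Fairness with Noisy Protected Groups. In *NeurIPS*, 2020. arXiv:2002.09343.

Blake Woodworth, Suriya Gunasekar, Mesrob I. Ohannessian, and Nathan Srebro. Learning Non-Discriminatory Predictors. In *COLT*, 2017. arXiv:1702.06081.

## A RELATED WORK

**Fairness Under Distribution Shifts.** The source paper is the closest work, and we know of no other proof of its bounds in this generality. Wang et al. (2020) give total variation and Wasserstein versions of (1), and Chen et al. (2022) bound fairness violation under covariate and label shifts. Agarwal et al. (2025) prove robustness of the optimal randomized classifier in the binary, attribute-aware, exactly fair case. Hou & Zhang (2024) identify the dependence on $1/\alpha$ in the attribute-blind case through a Lagrange multiplier.

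Lemma B.1 is a streamlined form of the source paper's risk estimate, and its split into two kinds of shift is familiar from Ben-David et al. (2010). Our choice of loss in the proof of (2) is the usual linearization of a ratio, as in Dinkelbach (1967).

**Restoring Fairness.** We keep the source paper's outline for Theorem 3.2: pass to $p$, mix with a fair classifier using weight $\varepsilon/(\alpha+\varepsilon)$, and return to $q$. The mixing step is a standard convexity argument. The source paper uses it only with a constant classifier and starts afresh for the corollary. Allowing any anchor makes its two tolerance-dependent constructions unnecessary. It also avoids a gap in its SP construction, whose output coordinates sum to one on average but need not do so at each input.

Our anchors are derived predictors in the sense of Hardt et al. (2016). They mix a classifier with group-dependent constants, as do the classifiers of Blum et al. (2024). The EO anchor adapts an argument of Woodworth et al. (2017), who show for two groups that exact EO can be restored at a cost of at most the violation. None of these results is assumed below.

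## B PROOFS FOR SECTION 3.1

The following lemma serves for both fairness and risk.

**Lemma B.1.** *Let $W$ be a finite-valued variable under $p$ and $q$. Under both, let the finite-valued variable $B$ have law $\kappa(X)$ given $(X,W)$. Suppose that $x\mapsto\kappa(x)$ and $x\mapsto q_{W|x}$ are Lipschitz in total variation, with constants $M$ and $M'$. Then, for every $[0,1]$-valued $f$,*

$$|\mathbb E_pf(W,B)-\mathbb E_qf(W,B)|\le D_{1,M+M'}(p_X,q_X)+\mathbb E_pD_{\rm TV}(p_{W|X},q_{W|X}).$$

*Proof.* On pairs of probability vectors, $\Phi(u,v)=\sum_{w,b}u_wv_bf(w,b)$ takes values in $[0,1]$ and is 1-Lipschitz in total variation in each argument. Hence $\phi(x)=\Phi(q_{W|x},\kappa(x))$ is $(M+M')$-Lipschitz, and it differs from $\Phi(p_{W|x},\kappa(x))$ by at most $D_{\rm TV}(p_{W|x},q_{W|x})$. These two facts bound the two terms of

$$\mathbb E_pf-\mathbb E_qf=(\mathbb E_p\phi-\mathbb E_q\phi)+\mathbb E_p\big[\Phi(p_{W|X},\kappa(X))-\phi(X)\big].\qquad\square$$

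*Proof of Theorem 3.1, Eqs. (1) and (2).* Fix $(k,a,z)$. Let $\mu$ and $m$ be the corresponding rates under $p$ and $q$, and let $P=p_{A,Z}(a,z)$. Each gap involves two rates, so $|V_q(h)-V_p(h)|\le2\max_{k,a,z}|\mu-m|$. By definition, $|\mu-m|\le D_{1,L}(p_{X|a,z},q_{X|a,z})$, which gives (1).

For (2), let $W=\mathbb 1[A=a,Z=z]$ and $B=\mathbb 1[\widehat Y=k]$, and take the loss

$$f(W,B)=m+W(B-m)\in[0,1].$$

Then $\mathbb E_qf=m$ and $\mathbb E_pf=m+P(\mu-m)$. The total variation distance between Bernoulli laws is the distance between their means, so Lemma B.1 gives

$$P|\mu-m|\le D_{1,L+L'}(p_X,q_X)+C_{a,z}.\qquad\square$$

The rest of this appendix concerns only the original form (3), which the excess risk proofs do not need.

*Proof of Eq. (3).* If $L'=0$, then $(A,Z)$ is independent of $X$ under $q$, and the argument below applies for every $L$ with $\psi=0$. If $L'>0$ and $L+L'=\infty$, then (2) implies (3). Otherwise both constants are finite, and $\min\{1,L'\operatorname{diam}\mathcal X\}\le2L'$.

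Keep the notation above, and put

$$\gamma(x)=p_{A,Z|x}(a,z),\quad g(x)=q_{A,Z|x}(a,z),\quad s=\mathbb E_ph_k-\mathbb E_qh_k,\quad\psi=(h_k-m)(g-\mathbb E_pg).$$

Since $\mathbb E_q[(h_k-m)g]=0$, we have $\mathbb E_p\psi-\mathbb E_q\psi=\mathbb E_p[(h_k-m-s)g]$. Therefore

$$P(\mu-m-s)=(\mathbb E_p\psi-\mathbb E_q\psi)+\mathbb E_p[(h_k-m-s)(\gamma-g)].$$

We have $|\psi|\le1$ and $|g-\mathbb E_pg|\le2L'$, so $\mathrm{Lip}(\psi)\le L'+2LL'$. Thus $(1+\psi)/2$ is admissible for $D_{1,(L+1)L'}$. Since also $|h_k-m-s|\le2$,

$$P|\mu-m-s|\le2D_{1,(L+1)L'}(p_X,q_X)+2C_{a,z}.$$

The offset $s$ is the same for all groups and cancels in every gap, which gives (3). $\square$

*Proof of Example 1.* The two groups have class-1 rates $(1/2,1/2)$ under $p$ and $(3/4,1/2)$ under $q$. They are at distance $n$, so $L'=1/n$ is valid. Each has probability $1/2$, and there is no concept shift. Finally, $\mathbb E_pf-\mathbb E_qf=(f(0)-f(1))/8$ for every $f$, so $D_{1,2/n}(p_X,q_X)\le1/(4n)$. $\square$

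## C PROOFS FOR SECTION 3.2

The case $\ell=0$ is trivial, so we rescale to $\|\ell\|_\infty=1$.

*Proof of Theorem 3.2.* On probability vectors of length $K$, we have $D_{\rm TV}(u,u')\le\frac K2\|u-u'\|_\infty$. Lemma B.1 with $(W,B,f)=(Y,\widehat Y,\ell)$ therefore gives $|R_p(h)-R_q(h)|\le\delta$ for every $L$-Lipschitz $h$.

The classifier $h'=(1-\lambda)\bar h_q+\lambda h^\circ$ is $L$-Lipschitz. Rates are linear in the classifier, so $V_p(h')=(1-\lambda)V_p(\bar h_q)\le\alpha$. By the optimality of $\bar h_p$,

$$R_q(\bar h_p)-R_q(\bar h_q)\le2\delta+R_p(h')-R_p(\bar h_q)=2\delta+\lambda\big(R_p(h^\circ)-R_p(\bar h_q)\big).$$

This is (4). Risks lie in $[0,1]$, so a constant anchor gives (5). $\square$

*Proof of Corollary 3.3.* Write $h=\bar h_q$ and $v=V_p(h)$. Since $\lambda v\le\varepsilon$, by (4) it suffices to find an anchor with $R_p(h^\circ)-R_p(h)\le cv$. On each group, our $h^\circ$ will be a constant vector plus $\sigma h$ for some $\sigma\in[0,1]$. Any such classifier is $L$-Lipschitz in the attribute-aware setting.

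**Statistical Parity and Equal Opportunity.** Let $\mu_a=\mathbb E_p[h(X)\mid A=a]$, conditioning also on $Y=1$ for EOpp. These probability vectors differ by at most $v$ in every coordinate (for EOpp, because $K=2$). Let $u$ be their coordinatewise maximum, and set

$$h^\circ(x)=\frac{h(x)+u-\mu_a}{\|u\|_1}\qquad\text{for $x$ in group $a$}.$$

The numerator is nonnegative and its coordinates sum to $\|u\|_1\ge1$, so $h^\circ$ is a classifier. Its rate vector is $u/\|u\|_1$ in every group, so it is an anchor. Each coordinate satisfies $h_k^\circ\le h_k+v$, so the risk increases by at most $Kv$.

**Equalized Odds, Binary Classification.** Let $F_a$ and $T_a$ be the means of $h_1$ under $p$ given $(A,Y)=(a,0)$ and $(a,1)$. The intervals $I=[\min_aF_a,\max_aF_a]$ and $J=[\min_aT_a,\max_aT_a]$ have length at most $v$. Choose $F\in I$ and $T\in J$ as close together as possible. We give every group the rates $(F,T)$.

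If $F=T$, take $h_1^\circ\equiv F$. Otherwise the intervals are disjoint, say with $F_a\le F<T\le T_a$ for all $a$; for the opposite order, exchange the letters $F$ and $T$. The affine map $\varphi_a$ sending $F_a$ to $F$ and $T_a$ to $T$ has slope $\sigma_a\in(0,1]$, and

$$\varphi_a(0)=F-\sigma_aF_a\ge0,\qquad\varphi_a(1)=T+\sigma_a(1-T_a)\le1.$$

Thus $h_1^\circ=\varphi_a\circ h_1$ on group $a$ defines an anchor with rates $(F,T)$.

Each rate stays in its own interval, so it moves by at most $v$. Given $(A,Y)=(a,y)$, the risk is affine in that rate, with slope $\ell(y,1)-\ell(y,0)\in[-1,1]$. Hence the risk increases by at most $v$. $\square$

*Proof of Example 2.* Within each group, the shift moves mass $\varepsilon/2$ over distance 1, so the right side of (1) is $\varepsilon$. Predicting $U$ is 1-Lipschitz, and it is fair and error-free under $q$, so $R_q(\bar h_q)=0$.

Now let $h$ be 1-Lipschitz and exactly fair under $p$, and fix $a$. Using $h_1(\cdot,a)$ on both groups changes the other group's rate by at most $\varepsilon^2$. The resulting gap therefore satisfies

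$$\varepsilon\,|h_1(1,a)-h_1(0,a)|\le\varepsilon^2.$$

Under $q$, the error of $h$ on group $a$ is thus $\frac12(1+h_1(0,a)-h_1(1,a))\ge(1-\varepsilon)/2$.

There is no concept shift, and $D_{1,M}(p_X,q_X)\le D_{\rm TV}(p_X,q_X)=\varepsilon/2$ for every $M$. The source paper's bound is therefore at most $\varepsilon+2K\varepsilon=5\varepsilon$, which is smaller than $(1-\varepsilon)/2$. $\square$
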